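\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}

\title{Treating pseudo-observations as independent data: the limiting likelihood ratio for smooth statistics and after randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jackknife pseudo-observations are routinely passed to methods designed for independent data. Two such methods, the Huber-White estimator and the naive bootstrap, are known to reproduce the same wrong covariance. We determine the asymptotic joint law of all $n$ pseudo-observations and their covariates in two settings. The first covers unaltered pseudo-observations of smooth functions of Hilbert-valued means, under density, moment and non-degeneracy conditions. The second covers the usual functionals of survival analysis after an unbiased randomization, such as adding normal noise of arbitrarily small fixed variance. In both settings the sample is mutually contiguous with an i.i.d.\ sample, and the log-likelihood ratio is asymptotically an explicit quadratic form in the empirical process. This settles a total variation version of Tukey's conjecture in these settings. It follows that all consistency results and rates in probability carry over from i.i.d.\ data. The limit law of a regular statistic changes only in its Gaussian component, and every covariance estimator that is consistent for the i.i.d.\ sample has the Huber-White bias. For Kaplan-Meier survival probabilities, contiguity fails if the noise variance tends to zero. On the other hand, under completely independent censoring, Kaplan-Meier pseudo-observations that are computed against a random half-sample and randomly rounded to two values are asymptotically i.i.d.\ in total variation.
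\end{abstract}

\section{Introduction}

\citet{tukey1958} suggested that the pseudo-values of the jackknife may be treated as if they were independent and identically distributed (i.i.d.). The regression method of \citet{andersen2003} builds on this idea. A censored response is replaced by its pseudo-observation, and the resulting data set is analyzed with software written for complete data. At first this meant generalized estimating equations. It now also means random forests, neural networks and cross-validation; see \citet{cwiling2024}.

The practice has been examined one procedure at a time. For estimating equations, \citet{graw2009}, \citet{jacobsen2016} and \citet{overgaard2017} developed a second-order expansion, and the last two papers found that the dependence between pseudo-observations changes the limiting covariance. \citet{mack2025} proved that the Huber-White estimator misses this change and that the naive bootstrap misses it by exactly the same amount. They also proved the consistency of a plug-in correction, but pointed out that it must be implemented anew for each estimand. To analyze cross-validation, \citet{cwiling2024} avoided the dependence by reserving a separate part of the sample.

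These results raise two questions. Which conclusions about i.i.d.\ data remain true for pseudo-observations? And could some better estimator or resampling scheme recover the correct covariance from the pseudo-observations and covariates alone? Both questions concern all procedures at once, so both require the joint law of the whole sample. The results on Tukey's conjecture known to us concern the convergence of individual pseudo-values \citep{thorburn1976} or of their empirical distribution \citep{gottlieb2001}, which is not enough for this purpose.

We find the limiting likelihood ratio between the whole sample and its i.i.d.\ counterpart. This is done for unaltered pseudo-observations of smooth statistics of smoothly distributed data (Assumption~\ref{ass:smooth}), and for randomized pseudo-observations of general functionals, including all those considered by \citet{mack2025} (Assumption~\ref{ass:random}). The likelihood ratio is determined by one operator, whose quadratic form at an estimating function is the Huber-White bias. In these settings we obtain a general transfer theorem in answer to the first question, and a negative answer to the second.

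Some of the ideas have precedents. \citet{han2024} proved contiguity of permutation mixtures to their i.i.d.\ counterparts. Limiting log-likelihood ratios that are quadratic in a Gaussian process occur for mean-field particle systems \citep{sznitman1984,shiga1985}. Our treatment of unaltered pseudo-observations is in the spirit of the change of variables formula of \citet{ramer1974}. The transfer theorem uses the convolution theorem of \citet{hajek1970}. Our half-sample construction combines the half-sample device of K.~C.~Rao and Durbin \citep[see][]{durbin1976} with the split pseudo-observations of \citet{cwiling2024}.

Section~\ref{sec:model} introduces the two settings, and Section~\ref{sec:main} states the main theorem. Its consequences for estimation, testing and resampling are drawn in Section~\ref{sec:transfer}. Section~\ref{sec:examples} treats the ratio and Kaplan-Meier estimators, and Section~\ref{sec:discussion} contains a discussion. Appendix~\ref{app:general} gives a general limit theorem for likelihood ratios, and Appendix~\ref{app:proofs} the remaining proofs.

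\section{Model, notation, and previous results}\label{sec:model}

Let $(V_k,X_k,Z_k)$, $k\ge1$, be i.i.d.\ copies of $(V,X,Z)$ with values in standard Borel spaces. Here $V$ is a real response, $Z$ a covariate, and $X$ the observable information used to estimate $E(V)$. The estimator is $\phi(F_n)$, where $F_n=n^{-1}\sum_k\delta_{X_k}$ is an average in a Banach space $D$ with limit $F$. With $F_n^{(k)}$ denoting the average without observation $k$, the pseudo-observations are
\[
\hat\theta_{n,k}=n\phi(F_n)-(n-1)\phi(F_n^{(k)}).
\]
They may be defined arbitrarily when an argument lies outside the domain of $\phi$. We write
\[
\psi(x)=\phi(F)+\phi_F'(\delta_x-F),\qquad \ddot\phi(x,x')=\phi_F''(\delta_x-F,\delta_{x'}-F),\qquad \mu(Z)=E(\psi(X)\mid Z).
\]
The method is suitable for regression when $\mu(Z)=E(V\mid Z)$. We need this identity only to interpret our general results.

The \emph{standard conditions} are that $\delta$ is bounded, that $\|F_n-F\|=o_p(n^{-1/4})$, and that $\phi$ has a Lipschitz continuous second Fr\'echet derivative near $F$. Under these conditions $\psi$ and $\ddot\phi$ are bounded, $E\ddot\phi(x,X)=0$ for all $x$, and
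\begin{equation}\label{eq:expansion}
\max_{k\le n}\Big|\hat\theta_{n,k}-\psi(X_k)-\frac1{n-1}\sum_{j\ne k}\ddot\phi(X_k,X_j)\Big|=o_p(n^{-1/2});
\end{equation}
see \citet{overgaard2017}. For a weight function $A$, put $h_A(x)=E(A(Z)\ddot\phi(X,x))$ and
\[
\Sigma=\Cov\big(A(Z)(\psi(X)-\mu(Z))+h_A(X)\big),\qquad \tilde\Sigma=\Cov\big(A(Z)(\psi(X)-\mu(Z))\big).
\]
The estimating function $n^{-1/2}\sum_kA(Z_k)(\hat\theta_{n,k}-\mu(Z_k))$ has limiting covariance $\Sigma$. The Huber-White estimator and the naive bootstrap both reproduce $\tilde\Sigma$ \citep{mack2025}.

We now specify the responses $Y_{n,k}$ that are handed to the analyst and their i.i.d.\ counterparts $Y_k$. In the first setting the pseudo-observations are left as they are.

\begin{assumption}\label{ass:smooth}
$D$ is a separable Hilbert space, $F=E\delta_X$, and $\phi$ has a Lipschitz continuous second Fr\'echet derivative near $F$. There are coordinates $X=(U,W)$ such that $\psi(u,w)=u$ for all $u\in\R$ and all $w$. For some $\varepsilon_0\in(0,1]$:
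\begin{enumerate}[(a)]
\item $U$ has a conditional density $p(u\mid W,Z)$ that is positive and twice continuously differentiable in $u$, and $s=-\partial_u\log p$ satisfies
\[
Es(U,W,Z)^4+E\sup_{|v|\le\varepsilon_0}|\partial_us(U+v,W,Z)|^2<\infty;
\]
\item $\delta_{(u,w)}$ is continuously differentiable in $u$, and $E\|\delta_X\|^4+E\sup_{|v|\le\varepsilon_0}\|\partial_u\delta_{(U+v,W)}\|^4<\infty$;
\item $-1$ is not an eigenvalue of the operator $Kh=E\big(\phi_F''(\delta_X-F,h)\,\partial_u\delta_X\big)$ on $D$.
\end{enumerate}
The responses are $Y_{n,k}=\hat\theta_{n,k}$ and $Y_k=\psi(X_k)$.
\end{assumption}

For a function of a Euclidean sample mean with nonzero gradient, one can take $W$ to be the component of $X$ orthogonal to the gradient. Then $\partial_u\delta$ is constant, so $K=0$ and (c) holds automatically.

Censoring usually gives $\psi(X)$ atoms, which (a) excludes. The second setting makes no assumption about densities and uses a randomization instead.

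\begin{assumption}\label{ass:random}
The $\hat\theta_{n,k}$ are measurable functions of $X_1,\dots,X_n$. There are functions $\psi$ and $b$ with $E\psi(X)^2+Eb(X_1,X_2)^2<\infty$ and $Eb(x,X)=0$ for all $x$, such that
\[
\sum_{k=1}^n\Big(\hat\theta_{n,k}-\psi(X_k)-\frac1n\sum_{j\ne k}b(X_k,X_j)\Big)^2\xrightarrow{p}0.
\]
Given the data, the $Y_{n,k}$ are drawn independently from $\pi_{\hat\theta_{n,k}}$, and the $Y_k$ independently from $\pi_{\psi(X_k)}$, where one of the following holds:
\begin{enumerate}[(i)]
\item \emph{(Normal noise)} $\pi_t=N(t,\sigma^2)$ for a fixed $\sigma>0$.
\item \emph{(Two-point rounding)} $\pi_t$ is the law on $\{y_-,y_+\}$ with mean $t$, after clipping $t$ to $[y_-,y_+]$, and $\psi$ takes its values in a compact subset of $(y_-,y_+)$.
\end{enumerate}
In this setting we put $s=(Y-\psi(X))/v(\psi(X))$, where $v(t)$ is the variance of $\pi_t$.
\end{assumption}

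By \eqref{eq:expansion}, the standard conditions give the required expansion with $b=\ddot\phi$. Neither randomization changes the regression function, since $E(Y\mid Z)=\mu(Z)$.

\section{The likelihood ratio of the pseudo-observations}\label{sec:main}

Let $P_n$ be the law of $(Y_{n,k},Z_k)_{k\le n}$, and $Q$ the law of $(Y,Z)$. Write $O=(X,Z,Y)$. Let $L$ be the Hilbert space of centered square integrable functions of $O$, and $H$ the subspace of functions of $(Y,Z)$. For $f\in H$, the statistic
\[
\G_nf=n^{-1/2}\sum_{k=1}^nf(y_k,z_k)
\]
can be evaluated on either sample.

Define an operator $\Gamma$ on $L$ by
\[
(\Gamma f)(x,z,y)=
\begin{cases}
\phi_F''\big(E(fc),\delta_x-F\big),\quad c=s\,(\delta_X-F)-\partial_u\delta_X,&\text{under Assumption~\ref{ass:smooth}},\\[2pt]
E\big(f(O)\,s(O)\,b(X,x)\big),&\text{under Assumption~\ref{ass:random}}.
\end{cases}
\]
We will see that $\G_nf$, evaluated on the pseudo-observations, has influence function $f+\Gamma f$. The resulting change in covariance defines a self-adjoint operator $\Delta$ on $H$:
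\begin{equation}\label{eq:Delta}
\langle f,\Delta g\rangle=\langle f+\Gamma f,g+\Gamma g\rangle-\langle f,g\rangle,\qquad f,g\in H.
\end{equation}

This operator extends the Huber-White bias. Let $\kappa=A(Z)(Y-\mu(Z))$, with $A(Z)$ and $\kappa$ square integrable. Under Assumption~\ref{ass:smooth}, integration by parts gives $\Gamma\kappa=h_A$; see \eqref{eq:parts}. The same holds under Assumption~\ref{ass:random} with $b=\ddot\phi$, because $E(\kappa s\mid X,Z)=A(Z)$. In both cases,
\begin{equation}\label{eq:bias}
\big(\langle\kappa_i,\Delta\kappa_j\rangle\big)_{i,j}=\Sigma-\tilde\Sigma.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:smooth} or Assumption~\ref{ass:random} holds. Then $H$ has an orthonormal basis $(e_j)$ with $\Delta e_j=\lambda_je_j$, $\lambda_j>-1$ and $\sum_j\lambda_j^2<\infty$. Moreover:
\begin{enumerate}[(a)]
\item $P_n$ and $Q^n$ are mutually contiguous.
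\item Let $L_n$ be the density of the absolutely continuous part of $P_n$ with respect to $Q^n$. For every $\varepsilon>0$,
\[
\lim_{r\to\infty}\limsup_{n\to\infty}Q^n\bigg(\Big|\log L_n-\frac12\sum_{j\le r}\Big\{\frac{\lambda_j}{1+\lambda_j}(\G_ne_j)^2-\log(1+\lambda_j)\Big\}\Big|>\varepsilon\bigg)=0.
\]
\item Let $k_n\le n$ and $k_n/n\to\rho\in[0,1]$. The total variation distance between the law of $(Y_{n,k},Z_k)_{k\le k_n}$ and $Q^{k_n}$ converges to the total variation distance between
\[
\bigotimes_jN(0,1+\rho\lambda_j)\quad\text{and}\quad\bigotimes_jN(0,1).
\]
This limit is less than one. It is zero if and only if $\rho=0$ or $\Delta=0$.
\end{enumerate}
\end{theorem}

Thus, in these settings, Tukey's conjecture holds in total variation for any $o(n)$ prespecified pseudo-observations. For the whole sample it holds up to contiguity, and it holds in total variation exactly when $\Delta=0$. By (b), everything that distinguishes the two samples is contained in their empirical processes.

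\begin{remark}
With normal noise, contiguity by itself is elementary, because the two vectors of conditional means are at Euclidean distance $O_p(1)$. The substance in that case lies in (b) and (c). Under Assumption~\ref{ass:smooth} there is no added noise, and even (a) requires control of the $n\times n$ Jacobian of the jackknife.
\end{remark}

\section{Estimation, hypothesis tests and resampling}\label{sec:transfer}

A \emph{statistic} will mean any measurable function of the $n$ pairs and of independent auxiliary randomness, such as bootstrap weights or cross-validation folds. It may also depend on $Q$, so that estimation errors are included. No smoothness or stability is required.

Fix a dense linear subspace $H_0$ of $H$ that consists of bounded functions. For $g\in H_0$ and large $n$, let $dQ_{n,g}=(1+n^{-1/2}g)\,dQ$. We call an $\R^q$-valued statistic $S_n$ \emph{regular} with gradient $\kappa\in H^q$ and limit $\mathcal L$ if
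\[
S_n-\langle\kappa,g\rangle\xrightarrow{d}\mathcal L\quad\text{under }Q_{n,g}^n,\text{ for every }g\in H_0.
\]
This is the usual notion of regularity, and it refers to i.i.d.\ sampling only.

\begin{theorem}\label{thm:transfer}
Suppose that Assumption~\ref{ass:smooth} or Assumption~\ref{ass:random} holds.
\begin{enumerate}[(a)]
\item A statistic is $o_p(1)$ under $P_n$ if and only if it is $o_p(1)$ under $Q^n$. The same is true for $O_p(1)$.
\item If $S_n$ is regular with gradient $\kappa$ and limit $\mathcal L$, then $\mathcal L=N_q(0,\Cov\kappa)*\nu$ for a law $\nu$, and
\[
S_n\xrightarrow{d}N_q\big(0,\Cov(\kappa+\Gamma\kappa)\big)*\nu\quad\text{under }P_n.
\]
This limit equals $\mathcal L$ if and only if $\langle\kappa_i,\Delta\kappa_j\rangle=0$ for all $i,j$.
\end{enumerate}
\end{theorem}

Part (a) transfers any result on consistency, rates in probability or consistent model selection that holds under $Q^n$. As an illustration, \citet{dudoit2005} consider cross-validation among $K_n$ uniformly bounded learners with bounded responses. They show that the ratio of the excess squared-error risk of the selected learner to that of the oracle choice tends to one in probability. Their condition is that $\log K_n$, divided by the validation sample size and by the oracle's excess risk, tends to zero in probability. Both the condition and the conclusion are covered by (a). The result therefore holds for two-point rounded pseudo-observations that are computed once from the entire sample.

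Part (b) shows that many limit laws need no correction.

\begin{corollary}\label{cor:valid}
Suppose that Assumption~\ref{ass:smooth} or Assumption~\ref{ass:random} holds.
\begin{enumerate}[(a)]
\item If events $E_n$ satisfy $Q_{n,g}^n(E_n)\to\alpha$ for every $g\in H_0$, then $P_n(E_n)\to\alpha$.
\item Let $r_n=o(\sqrt n)$, and let $\tau$ be a Euclidean parameter. Suppose that, for every $g\in H_0$, we have $\tau(Q_{n,g})-\tau(Q)=O(n^{-1/2})$ and $r_n(\hat\tau_n-\tau(Q_{n,g}))\xrightarrow{d}\mathcal L$ under $Q_{n,g}^n$. Then $r_n(\hat\tau_n-\tau(Q))\xrightarrow{d}\mathcal L$ under $P_n$.
\end{enumerate}
\end{corollary}

The events in (a) may be rejection events of a test or coverage events of a confidence band. The condition on $\tau$ in (b) holds for the value of the regression function at a point, and $\mathcal L$ need not be normal.

The same theorem limits what covariance estimation can achieve.

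\begin{corollary}\label{cor:impossible}
In the situation of \eqref{eq:bias}, let $\hat\Sigma_n$ be any statistic that consistently estimates the covariance of $\G_n\kappa$ under $Q^n$. Under $P_n$, the limiting covariance of $\G_n\kappa$ minus the probability limit of $\hat\Sigma_n$ equals $\Sigma-\tilde\Sigma$.
\end{corollary}

So the agreement that \citet{mack2025} found between the Huber-White estimator and the naive bootstrap extends, in our settings, to every method that is consistent for the i.i.d.\ sample. Their plug-in estimator is not subject to the corollary, because it uses the original observations $X_k$.

\section{Examples}\label{sec:examples}

\subsection{The ratio estimator}

Let $Z$ and $N$ be independent standard normal variables, and let $V=Z+N$. Suppose that $V$ is measured with an unknown gain $\gamma$, which is calibrated by an independent measurement $\xi$ with mean $\gamma$, variance $\sigma_\xi^2$ and finite fourth moment. Then $\delta_X=X=(\gamma V,\xi)$, and $E(V)$ is estimated by the ratio of the two sample means.

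Let the true gain be $1$. Then $\psi(X)=V$, and Assumption~\ref{ass:smooth} holds with $U=V$, $W=\xi$ and $s=N$. Since $\phi_F''(g,h)=-g_1h_2-g_2h_1$, we find for $f\in H$ that
\[
\Gamma f=-\langle f,\zeta\rangle(\xi-1),\qquad \Delta f=\sigma_\xi^2\langle f,\zeta\rangle\zeta,\qquad\text{where }\zeta=NV-1,\quad\|\zeta\|^2=3.
\]
The total variation distance between $P_n$ and $Q^n$ therefore converges to that between $N(0,1+3\sigma_\xi^2)$ and $N(0,1)$.

The least squares slope has gradient $ZN$, and $\langle ZN,\zeta\rangle=1$. Its limiting variance under $P_n$ is thus $1+\sigma_\xi^2$. But $Q$ does not depend on $\sigma_\xi$, so the laws $P_n$ for different values of $\sigma_\xi$ are mutually contiguous. Hence no function of the unaltered pseudo-observations and covariates estimates this variance consistently at two different values of $\sigma_\xi$. This is so even if the analyst knows which estimator was jackknifed.

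\subsection{The Kaplan-Meier estimator}\label{sec:km}

Let the event time $T$ and the censoring time $C$ have continuous survival functions $S_T,S_C$ and cumulative hazards $\Lambda_T,\Lambda_C$. Throughout this subsection, $C$ is independent of $(T,Z)$ and $S_T(t_0)S_C(t_0)>0$. The response is $V=\one\{T>t_0\}$ or $V=\min(T,t_0)$. The element $\delta_X$ consists of the counting and at-risk processes on $[0,t_0]$, and $\phi(F_n)$ is the Kaplan-Meier estimate of $E(V)$. The standard conditions hold, and $\mu(Z)=E(V\mid Z)$ \citep{overgaard2017}.

Here the randomization in Theorem~\ref{thm:main} cannot be dropped. Slowly vanishing noise does suffice to transfer bounds that hold with high probability.

\begin{proposition}\label{prop:noise}
Let $V=\one\{T>t_0\}$, let $S_T$ be strictly decreasing on $[0,t_0]$, and let $S_C(t_0)<1$. Add normal noise with standard deviation $\sigma_n\ge0$, and let $Q_n$ be the corresponding law of $(Y,Z)$.
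\begin{enumerate}[(a)]
\item If $\sigma_n\to0$, the total variation distance between $P_n$ and $Q_n^n$ tends to one.
\item If $\sigma_n^2\log n\to\infty$ and $Q_n^n(E_n)=O(n^{-a})$ for some $a>0$, then $P_n(E_n)\to0$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:main} also shows how to remove the dependence altogether: it suffices to make $\Delta$ vanish. Let $\omega_1,\dots,\omega_n$ be independent fair $0$--$1$ variables, independent of the data, and let $\mathcal I=\{j:\omega_j=1\}$. The \emph{half-sample pseudo-observation} of individual $k$ is its ordinary pseudo-observation in the sample indexed by $\mathcal I\cup\{k\}$. Every individual receives a value, and only evaluations of the estimator are needed.

\begin{theorem}\label{thm:half}
In the Kaplan-Meier setting above, apply two-point rounding as in Assumption~\ref{ass:random}(ii).
\begin{enumerate}[(a)]
\item For ordinary pseudo-observations, the total variation distance between $P_n$ and $Q^n$ tends to zero if and only if $\Sigma=\tilde\Sigma$ for every bounded $A$.
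\item For half-sample pseudo-observations, it always tends to zero.
\end{enumerate}
\end{theorem}

Here $Q$ is the binary regression model $P(Y=y_+\mid Z)=(E(V\mid Z)-y_-)/(y_+-y_-)$, which does not involve the censoring distribution. By (b), any test or confidence set that is asymptotically valid under $Q^n$ is asymptotically valid for the rounded half-sample pseudo-observations. For $V=\one\{T>t_0\}$ we have $1-1/S_C(t_0)\le\psi\le1/S_C(t_0)$, so a positive lower bound on $S_C(t_0)$ suffices for choosing $y_\pm$.

\section{Discussion and recommendation}\label{sec:discussion}

In the two settings studied here, consistency and rates in probability do not have to be proved again for pseudo-observations. Neither do the limit laws of regular estimators at rates slower than $\sqrt n$, under the conditions of Corollary~\ref{cor:valid}. For regular statistics in general, only the Gaussian component of the limit changes. No covariance estimator that is consistent for the i.i.d.\ sample can account for that change.

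For parametric regression we therefore support the recommendation of \citet{mack2025} to use a covariance estimator based on the original data. Theorem~\ref{thm:half} offers an alternative for procedures for which no correction is known. It has a cost in variance, which can be large under heavy censoring.

Our results are asymptotic and concern a fixed distribution. The approximation is not uniform as $\sigma\to0$, and Proposition~\ref{prop:noise} shows that unaltered Kaplan-Meier pseudo-observations do not satisfy Theorem~\ref{thm:main}. We have not studied finite-sample accuracy.

\begin{thebibliography}{99}
\bibitem[Andersen et~al.(2003)]{andersen2003} P.~K. Andersen, J.~P. Klein and S.~Rosth{\o}j. Generalised linear models for correlated pseudo-observations, with applications to multi-state models. \emph{Biometrika}, 90:15--27, 2003.
\bibitem[Bickel et~al.(1993)]{bickel1993} P.~J. Bickel, C.~A.~J. Klaassen, Y.~Ritov and J.~A. Wellner. \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press, 1993.
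\bibitem[Cwiling et~al.(2024)]{cwiling2024} A.~Cwiling, V.~Perduca and O.~Bouaziz. Pseudo-observations and super learner for the estimation of the restricted mean survival time. arXiv:2404.17211, 2024.
\bibitem[Dudoit and van~der Laan(2005)]{dudoit2005} S.~Dudoit and M.~J. van~der Laan. Asymptotics of cross-validated risk estimation in estimator selection and performance assessment. \emph{Statistical Methodology}, 2:131--154, 2005.
\bibitem[Durbin(1976)]{durbin1976} J.~Durbin. Kolmogorov-Smirnov tests when parameters are estimated. In \emph{Empirical Distributions and Processes}, Lecture Notes in Mathematics 566, 33--44. Springer, 1976.
\bibitem[Gottlieb(2001)]{gottlieb2001} A.~D. Gottlieb. Asymptotic accuracy of the jackknife variance estimator for certain smooth statistics. arXiv:math/0109002, 2001.
\bibitem[Graw et~al.(2009)]{graw2009} F.~Graw, T.~A. Gerds and M.~Schumacher. On pseudo-values for regression analysis in competing risks models. \emph{Lifetime Data Analysis}, 15:241--255, 2009.
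\bibitem[H\'ajek(1970)]{hajek1970} J.~H\'ajek. A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete}, 14:323--330, 1970.
\bibitem[Han and Niles-Weed(2024)]{han2024} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
\bibitem[Jacobsen and Martinussen(2016)]{jacobsen2016} M.~Jacobsen and T.~Martinussen. A note on the large sample properties of estimators based on generalized linear models for correlated pseudo-observations. \emph{Scandinavian Journal of Statistics}, 43:845--862, 2016.
\bibitem[Kakutani(1948)]{kakutani1948} S.~Kakutani. On equivalence of infinite product measures. \emph{Annals of Mathematics}, 49:214--224, 1948.
\bibitem[Mack et~al.(2025)]{mack2025} S.~Mack, M.~Overgaard and D.~Dobler. Inference in pseudo-observation-based regression using (biased) covariance estimation and naive bootstrapping. arXiv preprint, October 2025.
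\bibitem[Overgaard(2024)]{overgaard2024} M.~Overgaard. A comparison of Kaplan--Meier-based inverse probability of censoring weighted regression methods. arXiv:2412.07495, 2024.
\bibitem[Overgaard et~al.(2017)]{overgaard2017} M.~Overgaard, E.~T. Parner and J.~Pedersen. Asymptotic theory of generalized estimating equations based on jack-knife pseudo-observations. \emph{Annals of Statistics}, 45:1988--2015, 2017.
\bibitem[Ramer(1974)]{ramer1974} R.~Ramer. On nonlinear transformations of Gaussian measures. \emph{Journal of Functional Analysis}, 15:166--187, 1974.
\bibitem[Shiga and Tanaka(1985)]{shiga1985} T.~Shiga and H.~Tanaka. Central limit theorem for a system of Markovian particles with mean field interactions. \emph{Z. Wahrsch. Verw. Gebiete}, 69:439--459, 1985.
\bibitem[Simon(2005)]{simon2005} B.~Simon. \emph{Trace Ideals and Their Applications}, 2nd edition. American Mathematical Society, 2005.
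\bibitem[Sznitman(1984)]{sznitman1984} A.-S. Sznitman. Nonlinear reflecting diffusion process, and the propagation of chaos and fluctuations associated. \emph{Journal of Functional Analysis}, 56:311--336, 1984.
\bibitem[Thorburn(1976)]{thorburn1976} D.~Thorburn. Some asymptotic properties of jackknife statistics. \emph{Biometrika}, 63:305--313, 1976.
\bibitem[Tukey(1958)]{tukey1958} J.~W. Tukey. Bias and confidence in not-quite large samples (abstract). \emph{Annals of Mathematical Statistics}, 29:614, 1958.
\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:general} reduces Theorem~\ref{thm:main} to two conditions on an enlarged sample. Appendix~\ref{app:proofs} verifies these conditions and proves the other results. For a signed measure, $\|\cdot\|$ denotes the total variation norm, and $\|\cdot\|_{\HS}$ is the Hilbert-Schmidt norm of an operator.

\section{Likelihood ratios determined by the empirical process}\label{app:general}

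Let $\bar Q$ be the law of $O$. Let $\bar P_n$ be any laws of $n$ such observations, and let $P_n$ be their marginals on the $(y,z)$-coordinates. We extend the notation $\G_nf$ to $f\in L$.

\begin{theorem}\label{thm:general}
Suppose that the following conditions hold.
\begin{enumerate}
\item[(G1)] For every $\varepsilon>0$ there are a finite vector $f$ of elements of $L$ and a bounded Lipschitz function $\ell\ge0$ with $\limsup_n\|\bar P_n-\ell(\G_nf)\bar Q^n\|\le\varepsilon$.
\item[(G2)] There is a Hilbert-Schmidt operator $\Gamma$ on $L$, with $I+\Gamma$ invertible, such that $\G_nf\xrightarrow{d}N(0,\|f+\Gamma f\|^2)$ under $\bar P_n$ for every $f\in L$.
\end{enumerate}
Then all conclusions of Theorem~\ref{thm:main} hold, with $\Delta$ defined by \eqref{eq:Delta}.
\end{theorem}

\begin{proof}
Let $\Pi:L\to H$ be conditional expectation given $(Y,Z)$. The operator $\Delta=\Pi(\Gamma+\Gamma^*+\Gamma^*\Gamma)|_H$ is self-adjoint and Hilbert-Schmidt, and $\langle f,(I+\Delta)f\rangle=\|f+\Gamma f\|^2>0$ for $f\ne0$. This gives the basis $(e_j)$ and the claims about $\lambda_j$.

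\emph{Step 1: (G1) passes to the marginals.} Take $f$ and $\ell$ from (G1). Under i.i.d.\ sampling and given all $(Y_k,Z_k)$, the vectors $(f-\Pi f)(O_k)$ are independent and centered. By the strong law, almost surely their average conditional covariance converges to $\Cov(f-\Pi f)$ and the conditional Lindeberg condition holds. Let $\xi\sim N(0,\Cov(f-\Pi f))$ and $\tilde\ell(x)=E\ell(x+\xi)$. Weak convergence is uniform over the translates of a bounded Lipschitz function, so
\[
E\big(\ell(\G_nf)\mid(Y_k,Z_k)_{k\le n}\big)-\tilde\ell(\G_n\Pi f)\to0
\]
almost surely and in mean. Taking marginals does not increase the total variation norm. Hence $\limsup_n\|P_n-\tilde\ell(\G_n\Pi f)Q^n\|\le\varepsilon$.

Since $E|\G_ng|\le\|g\|$ under $Q^n$, we can approximate $\Pi f$ by linear combinations of the entries of $e^r=(e_1,\dots,e_r)$. Thus, for every $\varepsilon>0$ and all large $r$, there is a bounded Lipschitz $\ell\ge0$ with
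\begin{equation}\label{eq:approx}
\limsup_n\|P_n-\ell(\G_ne^r)Q^n\|\le\varepsilon.
\end{equation}

\emph{Step 2: identification of $\ell$.} Under $Q^n$, the vector $\G_ne^r$ converges to a standard normal vector $N^r$. By (G2), its limit under $P_n$ is $\bigotimes_{j\le r}N(0,1+\lambda_j)$. The density of this law with respect to the standard normal law is
\[
\ell_r(x)=\exp\Big(\frac12\sum_{j\le r}\Big\{\frac{\lambda_jx_j^2}{1+\lambda_j}-\log(1+\lambda_j)\Big\}\Big).
\]
Integrate $g(\G_ne^r)$, for continuous $g$ with $|g|\le1$, against the signed measure in \eqref{eq:approx}. Letting $n\to\infty$ and taking the supremum over $g$ gives
\begin{equation}\label{eq:gauss}
E|\ell_r(N^r)-\ell(N^r)|\le\varepsilon.
\end{equation}
Together, \eqref{eq:approx} and \eqref{eq:gauss} yield
\[
\limsup_nE_{Q^n}\min\{1,|L_n-\ell_r(\G_ne^r)|\}\le2\varepsilon.
\]
Because $\sum_j\lambda_j^2<\infty$, the two infinite Gaussian products are equivalent \citep{kakutani1948}. So $\ell_r(N^r)$ converges almost surely to a finite positive limit. We may therefore take logarithms, which proves (b) and shows that $\log L_n$ is tight under $Q^n$.

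For events $E_n$ and $\eta>0$, we now have
\[
P_n(E_n)\le\|\ell\|_\infty Q^n(E_n)+\varepsilon+o(1),\qquad Q^n(E_n)\le Q^n(L_n<\eta)+P_n(E_n)/\eta.
\]
This proves (a).

\emph{Step 3: subsamples.} Let $\tilde N^r$ be an independent copy of $N^r$, and put $\ell^\rho(x)=E\ell(x+\sqrt{1-\rho}\,\tilde N^r)$. Integrate out the last $n-k_n$ observations in \eqref{eq:approx} and apply the central limit theorem to them. The law of the first $k_n$ pairs is then within $\varepsilon+o(1)$ of the measure with $Q^{k_n}$-density $\ell^\rho(n^{-1/2}\sum_{k\le k_n}e^r(y_k,z_k))$. Its norm distance to $Q^{k_n}$ is thus within $\varepsilon+o(1)$ of $E|\ell^\rho(\sqrt\rho N^r)-1|$.

By \eqref{eq:gauss}, replacing $\ell$ by $\ell_r$ changes this expectation by at most $\varepsilon$. If the law of $(N^r,\tilde N^r)$ is weighted by $\ell_r(\sqrt\rho N^r+\sqrt{1-\rho}\,\tilde N^r)$, then $N^r$ has law $\bigotimes_{j\le r}N(0,1+\rho\lambda_j)$. Hence $\ell_r^\rho(\sqrt\rho\,x)$ is the density of that law with respect to the standard normal law. Letting $r\to\infty$ and then $\varepsilon\to0$ gives the limit in (c). The two infinite products in (c) are equivalent, and they are equal exactly when all $\rho\lambda_j$ vanish.
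\end{proof}

\section{Proofs and auxiliary mathematical results}\label{app:proofs}

Let $d_k=\hat\theta_{n,k}-\psi(X_k)$ and $|d|^2=\sum_kd_k^2$. Under Assumption~\ref{ass:smooth} we identify $O$ with $(U,W,Z)$ and set $O_{n,k}=(\hat\theta_{n,k},W_k,Z_k)$. Under Assumption~\ref{ass:random} we set $O_{n,k}=(X_k,Z_k,Y_{n,k})$. Let $\bar P_n$ be the law of $(O_{n,k})_{k\le n}$.

In the next two subsections, $\G_n$ is evaluated on the i.i.d.\ sample $(O_k)$, and $\G_n'$ denotes the same sum evaluated on $(O_{n,k})$. We prove (G1), the properties of $\Gamma$ required in (G2), and
\begin{equation}\label{eq:linear}
\G_n'f=\G_n(f+\Gamma f)+o_p(1),\qquad f\in L.
\end{equation}
Theorem~\ref{thm:main} then follows from Theorem~\ref{thm:general}.

Once $\bar P_n$ is known to be contiguous to $\bar Q^n$, it suffices to prove \eqref{eq:linear} on a dense subset of $L$. Indeed, let $f_i\to f$ with $f_i$ in that subset, and let $i_n\to\infty$ so slowly that \eqref{eq:linear} holds along $f_{i_n}$. Then $\G_n(f-f_{i_n})$ and $\G_n\Gamma(f-f_{i_n})$ are $o_p(1)$ by Chebyshev's inequality, and $\G_n'(f-f_{i_n})=o_p(1)$ by contiguity.

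We call an array $\xi_{n,r}$ \emph{negligible} if $\lim_r\limsup_nP(|\xi_{n,r}|>\varepsilon)=0$ for every $\varepsilon>0$.

\subsection{Proof of Theorem~\ref{thm:main} under Assumption~\ref{ass:smooth}}

Write $a=\delta_X-F$, $a'=\partial_u\delta_X$, $s'=\partial_us$ and $B=\phi_F''$, so that $c=sa-a'$. A subscript $k$ denotes evaluation at observation $k$. Since $\psi(u,w)=u$, we have $\phi_F'(a')=1$. The variables
\[
m_k=1+\|a_k\|+\sup_{|v|\le\varepsilon_0}\|\partial_u\delta_{(U_k+v,W_k)}\|
\]
are i.i.d.\ with finite fourth moment, so $\max_km_k=o_p(n^{1/4})$. All $O_p$ factors below are uniform in the observation indices.

Suppose that $g$ is continuously differentiable in $u$ and that $g$, $sg$ and $\partial_ug$ are integrable. For almost every $(w,z)$, the function $gp$ and its $u$-derivative are then Lebesgue integrable, so the derivative integrates to zero. Hence
\begin{equation}\label{eq:parts}
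E(sg)=E(\partial_ug).
\end{equation}
Taking $g=1$, $g=a$, $g=B(a,a)$ and $g=sB(h,a)^2$ with $h\in D$ gives
\begin{equation}\label{eq:stein}
\begin{gathered}
Es=0,\qquad Ec=0,\qquad E\big(sB(a,a)\big)=2EB(a,a'),\\
\mathcal Q(h):=EB(h,c)^2=E\big(s'B(h,a)^2+B(h,a')^2\big).
\end{gathered}
\end{equation}

\emph{Step 1: the operator.} We use the Fredholm determinant of trace class operators \citep[Chapter~3]{simon2005}. It is continuous in trace norm, satisfies $\det(I+\mathcal A\mathcal C)=\det(I+\mathcal C\mathcal A)$, and is nonzero exactly for invertible operators.

The maps $\mathcal Cf=E(fc)$ from $L$ to $D$ and $\mathcal Ah=B(h,a)$ from $D$ to $L$ are Hilbert-Schmidt. So $\Gamma=\mathcal A\mathcal C$ is trace class. By \eqref{eq:parts}, $\mathcal C\mathcal Ah=E(B(h,a')a)$. Identify $B$ with a self-adjoint operator, and let $\mathcal Rh=E(\langle a,h\rangle a')$. Then $\mathcal C\mathcal A=\mathcal R^*B$ and $K=\mathcal RB$. Therefore
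\begin{equation}\label{eq:det}
\det(I+\Gamma)=\det(I+\mathcal R^*B)=\det(I+B\mathcal R)=\det(I+K)\ne0,
\end{equation}
and $I+\Gamma$ is invertible.

\emph{Step 2: the displacements.} Let $\bar a=F_n-F=O_p(n^{-1/2})$, and consider the linear functional
\[
\eta_n=\phi_{F_n}'-\phi_F'=B(\bar a,\cdot)+O_p(n^{-1}).
\]
Since $F_n^{(k)}=F_n-(a_k-\bar a)/(n-1)$, Taylor's formula gives
\[
\hat\theta_{n,k}=\phi(F_n)+\phi_{F_n}'(a_k-\bar a)-\frac{\phi_{F_n}''(a_k-\bar a,a_k-\bar a)}{2(n-1)}+O_p(n^{-2})m_k^3.
\]
With $\gamma_n=\phi(F_n)-\phi(F)-\phi_{F_n}'(\bar a)=O_p(n^{-1})$, it follows that
\begin{equation}\label{eq:dk}
d_k=\eta_n(a_k)+\gamma_n-\frac{B(a_k,a_k)}{2n}+O_p(n^{-3/2})m_k^2=B(\bar a,a_k)+O_p(n^{-1})m_k^2.
\end{equation}
In particular $d_k=O_p(n^{-1/2})m_k$, so that $|d|=O_p(1)$ and $\max_k|d_k|=o_p(n^{-1/4})$.

\emph{Step 3: the Jacobian.} Fix all $(W_k,Z_k)$, and let $\Theta$ map $(u_1,\dots,u_n)$ to the vector of pseudo-observations. On the cube
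\[
\mathcal N=\{u:\max_k|u_k-U_k|\le2n^{-1/4}\}
\]
the averages $F_n$ and $F_n^{(k)}$ are uniformly within $O_p(n^{-1/4})$ of $F$. With probability tending to one, they therefore stay in an open ball on which $\phi$ is as smooth as assumed. The Jacobian matrix $J$ of $\Theta$ then has entries
\[
J_{kk}=\phi_{F_n}'(a_k')=1+\eta_n(a_k'),\qquad
J_{kj}=\big(\phi_{F_n}'-\phi'_{F_n^{(k)}}\big)(a_j')=\frac{B(a_k,a_j')}n+O_p(n^{-5/4})m_km_j
\]
for $j\ne k$. Here everything is evaluated at $u$, and the bound is uniform on $\mathcal N$. Also $\max_k|J_{kk}-1|=O_p(n^{-1/4})\max_km_k=o_p(1)$, uniformly on $\mathcal N$.

Let $\mathbf K_n$ be the matrix $(B(a_k,a_j')/n)_{k,j}$ evaluated at $(U_1,\dots,U_n)$. Its Hilbert-Schmidt norm is $O_p(1)$, and that of its diagonal is $O_p(n^{-1/2})$. By dominated convergence,
\[
\frac1n\sum_j\sup_{|v|\le2n^{-1/4}}\|\partial_u\delta_{(U_j+v,W_j)}-a_j'\|^2\to0
\]
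in mean, and the analogous statement holds for $\delta$. Consequently, in operator norm,
\begin{equation}\label{eq:jac}
\sup_{u\in\mathcal N}\|J(u)-I-\mathbf K_n\|=o_p(1).
\end{equation}

Factor $\mathbf K_n=\mathcal A_n\mathcal B_n$, where $(\mathcal A_nh)_k=n^{-1/2}B(a_k,h)$ and $\mathcal B_nx=n^{-1/2}\sum_jx_ja_j'$. Both factors have norm $O_p(1)$. The operator $\mathcal B_n\mathcal A_n$ on $D$ is an average of i.i.d.\ rank-one operators, so it converges to $K$ in trace norm by the strong law in separable Banach spaces. Using $(I+\mathbf K_n)^{-1}=I-\mathcal A_n(I+\mathcal B_n\mathcal A_n)^{-1}\mathcal B_n$ and \eqref{eq:det}, we obtain
\begin{equation}\label{eq:Kn}
\|(I+\mathbf K_n)^{-1}\|=O_p(1),\qquad\det(I+\mathbf K_n)\xrightarrow{p}\det(I+\Gamma),\qquad\tr\mathbf K_n\xrightarrow{p}EB(a,a').
\end{equation}

At the observed point, write $J=\operatorname{diag}(J_{kk})(I+\mathbf K_n+\mathbf E_n)$. Then $\mathbf K_n+\mathbf E_n$ has zero diagonal, and $\|\mathbf E_n\|_{\HS}=o_p(1)$. Any matrix $\mathbf X$ with $\|\mathbf X\|_{\HS}\le1/2$ satisfies $|\log\det(I+\mathbf X)-\tr\mathbf X|\le\|\mathbf X\|_{\HS}^2$. We apply this to $\mathbf X=(I+\mathbf K_n)^{-1}\mathbf E_n$, for which
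\[
\tr\mathbf X=\tr\mathbf E_n-\tr\big((I+\mathbf K_n)^{-1}\mathbf K_n\mathbf E_n\big)=-\tr\mathbf K_n+o_p(1).
\]
Expanding $\log J_{kk}$ to second order, with $\eta_n(a_k')=O_p(n^{-1/2})m_k$ at the observed point, we get
\begin{equation}\label{eq:logdet}
\log|\det J|=\sum_k\eta_n(a_k')-\frac12\sum_kB(\bar a,a_k')^2+\log|\det(I+\Gamma)|-EB(a,a')+o_p(1).
\end{equation}

\emph{Step 4: injectivity.} Let $\mathcal G_n$ be the set of samples with the following properties: the averages stay in the ball of Step~3 throughout $\mathcal N$; $\max_k|d_k|\le n^{-1/4}$; and $I+\mathbf K_n$ is invertible with
\[
\sup_{u\in\mathcal N}\|(I+\mathbf K_n)^{-1}J(u)-I\|\le\tfrac12.
\]
By Step~2, \eqref{eq:jac} and \eqref{eq:Kn}, we have $\bar Q^n(\mathcal G_n)\to1$.

Suppose that two samples in $\mathcal G_n$ have the same $(W_k,Z_k)$, and that their first coordinates $u,\tilde u$ satisfy $\Theta(u)=\Theta(\tilde u)$. The bound on the displacements shows that $\tilde u$ lies in the cube around $u$. Integrating $J$ along the segment between them gives
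\[
|\tilde u-u|=\big|(I+\mathbf K_n)^{-1}(\Theta(\tilde u)-\Theta(u))-(\tilde u-u)\big|\le\tfrac12|\tilde u-u|.
\]
So $(O_k)\mapsto(O_{n,k})$ is injective on $\mathcal G_n$, and $J$ is nonsingular there. Apply the change of variables formula conditionally on the $(W_k,Z_k)$. The image of $\bar Q^n$ restricted to $\mathcal G_n$ has a density with respect to $\bar Q^n$, whose value at $(O_{n,k})_k$ is $\exp(\Xi_n)$, where
\[
\Xi_n=\sum_k\log\frac{p(U_k\mid W_k,Z_k)}{p(U_k+d_k\mid W_k,Z_k)}-\log|\det J|.
\]

\emph{Step 5: expansion of the density.} The sum in $\Xi_n$ equals $\sum_ks_kd_k+\frac12\sum_k\tilde s_k'd_k^2$, where $\tilde s_k'$ is the value of $s'$ at a point between $U_k$ and $U_k+d_k$. By \eqref{eq:dk} and \eqref{eq:stein},
\[
\sum_ks_kd_k=\eta_n\Big(\sum_ks_ka_k\Big)-EB(a,a')+o_p(1).
\]
Replacing $\tilde s_k'$ by $s_k'$ costs at most
\[
O_p(n^{-1})\sum_km_k^2\sup_{|v|\le n^{-1/4}}|s'(U_k+v,W_k,Z_k)-s_k'|=o_p(1),
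\]
by dominated convergence. Then replacing $d_k^2$ by $B(\bar a,a_k)^2$ costs at most
\[
O_p(n^{-3/2})\max_km_k\sum_k|s_k'|m_k^2=o_p(1).
\]
When \eqref{eq:logdet} is subtracted, the terms $EB(a,a')$ cancel, and
\[
\Xi_n=\eta_n\Big(\sum_kc_k\Big)+\frac12\sum_k\big\{s_k'B(\bar a,a_k)^2+B(\bar a,a_k')^2\big\}-\log|\det(I+\Gamma)|+o_p(1).
\]
We have $\|\sum_kc_k\|=O_p(\sqrt n)$, because $Ec=0$ and $E\|c\|^2<\infty$. The law of large numbers for the operators $s'\,a\otimes a$ and $a'\otimes a'$, together with \eqref{eq:stein}, now yields
\begin{equation}\label{eq:Xi}
\Xi_n=B(\G_na,\G_nc)+\tfrac12\mathcal Q(\G_na)-\log|\det(I+\Gamma)|+o_p(1).
\end{equation}
In particular, $\Xi_n$ is tight. For any event $E$ and any $R$,
\[
\bar P_n(E)\le\bar Q^n(\mathcal G_n^c)+\bar Q^n(\mathcal G_n\cap\{\Xi_n>R\})+e^R\bar Q^n(E).
\]
So $\bar P_n$ is contiguous to $\bar Q^n$.

The functions $f\in L$ that are bounded and have two bounded $u$-derivatives are dense in $L$. For such $f$, Taylor's formula and \eqref{eq:dk} give
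\[
\G_n'f-\G_nf=n^{-1/2}\sum_k\partial_uf(O_k)d_k+O(n^{-1/2}|d|^2)=B\big(\G_na,E(a\,\partial_uf)\big)+o_p(1).
\]
By \eqref{eq:parts}, $E(a\,\partial_uf)=E(fc)$. This proves \eqref{eq:linear}.

\emph{Step 6: condition (G1).} Let $a^r$ and $c^r$ be the projections of $a$ and $c$ on the span of the first $r$ vectors of an orthonormal basis of $D$. Use them in place of $a$ and $c$ to define $\Gamma_r$ and $\mathcal Q_r$, and put
\[
\Xi_{n,r}=B(\G_na^r,\G_nc^r)+\tfrac12\mathcal Q_r(\G_na^r)-\log|\det(I+\Gamma_r)|.
\]
Both factors of $\Gamma_r$ converge in Hilbert-Schmidt norm, so $\Gamma_r\to\Gamma$ in trace norm. Also $E\|\G_n(a-a^r)\|^2=E\|a-a^r\|^2\to0$, and likewise for $c$. Hence $\Xi_n-\Xi_{n,r}$ is negligible.

Let $f$ be a column vector whose entries form an orthonormal basis of the span in $L$ of the coordinates of $a^r$ and $c^r$. The operator $\Gamma_r$ maps into this span and vanishes on its orthogonal complement. Write $\Gamma_rf=\mathbf Gf$ and $x=\G_nf$. Since $c^r=\sum_if_iE(f_ic^r)$, we have
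\[
x^T\mathbf Gx=B(\G_na^r,\G_nc^r),\qquad|\mathbf Gx|^2=\mathcal Q_r(\G_na^r).
\]
Therefore
\[
\Xi_{n,r}=\tfrac12|(I+\mathbf G)x|^2-\tfrac12|x|^2-\log|\det(I+\mathbf G)|=\log\ell\big((I+\mathbf G)x\big),
\]
where $\ell$ is the density of $N(0,(I+\mathbf G)(I+\mathbf G)^T)$ with respect to $N(0,I)$.

Up to an additive constant, $\log\ell(y)$ equals $\frac12y^T\mathbf Ay$ with $\mathbf A=I-((I+\mathbf G)(I+\mathbf G)^T)^{-1}$. For large $r$, both $\|\mathbf A\|_{\HS}$ and $E|\mathbf A(I+\mathbf G)x|^2$ are bounded uniformly in $r$ and $n$. By \eqref{eq:linear},
\[
\G_n'f-(I+\mathbf G)x=\G_n(\Gamma-\Gamma_r)f+o_p(1),\qquad E|\G_n(\Gamma-\Gamma_r)f|^2\le\|\Gamma-\Gamma_r\|_{\HS}^2.
\]
It follows that $\Xi_n-\log\ell(\G_n'f)$ is negligible.

Given $\varepsilon>0$, choose $r$ and then a ball $\mathcal U$ so that the set
\[
\mathcal G_n\cap\{\Xi_n\le\log\ell(\G_n'f)+\varepsilon\}\cap\{\G_n'f\in\mathcal U\}
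\]
has probability at least $1-\varepsilon$ for large $n$. Let $\nu_n$ be the image of $\bar Q^n$ restricted to this set. Choose a bounded Lipschitz function $\ell_0$ with $0\le\ell_0\le\ell$ and $\ell_0=\ell$ on $\mathcal U$. By Step~4, $\nu_n$ is dominated both by $\bar P_n$ and by $e^\varepsilon\ell_0(\G_nf)\bar Q^n$. The latter measure has mass at most $e^\varepsilon+o(1)$, by the central limit theorem. Hence
\[
\limsup_n\|\bar P_n-e^\varepsilon\ell_0(\G_nf)\bar Q^n\|\le e^\varepsilon-1+2\varepsilon,
\]
which proves (G1). \qed

\subsection{Proof of Theorem~\ref{thm:main} under Assumption~\ref{ass:random}}

Choose finite sums $b_r(x,x')=\sum_i\alpha_i(x)\beta_i(x')$ that converge to $b$ in mean square, with $\alpha_i$ bounded and $\beta_i$ centered and square integrable. The functions $\alpha_i,\beta_i$ may depend on $r$. Put $d_k^r=n^{-1/2}\sum_i\alpha_i(X_k)\G_n\beta_i$.

\begin{lemma}\label{lem:rank}
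The array $|d-d^r|$ is negligible, $|d|=O_p(1)$, and $\max_k|d_k|=o_p(1)$. For square integrable $q(X,Z)$,
\[
n^{-1/2}\sum_kq(X_k,Z_k)d_k=\G_nb_q+o_p(1),\qquad b_q(x)=E\big(q(X,Z)b(X,x)\big).
\]
\end{lemma}

\begin{proof}
Both kernels are centered in their second argument, so
\[
E\sum_k\Big(\frac1n\sum_{j\ne k}(b-b_r)(X_k,X_j)\Big)^2\le E(b-b_r)(X_1,X_2)^2.
\]
For fixed $r$, the diagonal terms satisfy $n^{-2}\sum_kb_r(X_k,X_k)^2=O_p(n^{-1})$. This proves the first claim. The next two follow because $\max_k|d_k^r|=O_p(n^{-1/2})$. The last claim holds for $d^r$ and $b_r$ by the law of large numbers, and the Cauchy-Schwarz inequality carries it over to $d$ and $b$.
\end{proof}

Write $v_k=v(\psi(X_k))$, which is bounded away from zero. Given $(X_k,Z_k)$, the variable $s_k$ has mean zero and variance $1/v_k$. So $\Gamma$ has a square integrable kernel and is Hilbert-Schmidt. Its range consists of functions of $X$, which it annihilates. Thus $\Gamma^2=0$, and $I+\Gamma$ is invertible.

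\emph{Condition (G1).} Let $\bar L_n=d\bar P_n/d\bar Q^n$. For normal noise,
\[
\bar L_n=\exp\Big(\sum_kd_ks_k-\frac{|d|^2}{2\sigma^2}\Big).
\]
For two-point rounding, $\bar L_n=\prod_k(1+d_ks_k)$, with $d_k$ computed after clipping. Clipping does not increase $|d_k|$, and by Lemma~\ref{lem:rank} it occurs with probability tending to zero. In both cases, under $\bar Q^n$,
\begin{equation}\label{eq:ui}
E\big(\bar L_n\one\{|d|>R\}\big)=P(|d|>R),\qquad E\big(\bar L_n^2\one\{|d|\le R\}\big)\le\exp\big(R^2/\inf_xv(\psi(x))\big).
\end{equation}
So $\bar L_n$ is uniformly integrable. Moreover,
\[
\log\bar L_n=\sum_kd_ks_k-\frac12\sum_kd_k^2/v_k+o_p(1).
\]
This is exact for normal noise. For rounding, the $s_k$ are bounded, $\sum_k|d_k|^3=o_p(1)$, and $\sum_kd_k^2(s_k^2-1/v_k)$ has conditional mean zero and conditional variance $O(\sum_kd_k^4)=o_p(1)$.

The sum $\sum_k(d_k-d_k^r)s_k$ has conditional mean zero and conditional variance $O(|d-d^r|^2)$. By Lemma~\ref{lem:rank}, $\log\bar L_n$ therefore differs by a negligible array from
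\[
\sum_i\G_n(\alpha_is)\,\G_n\beta_i-\frac12\sum_{i,j}E\Big(\frac{\alpha_i(X)\alpha_j(X)}{v(\psi(X))}\Big)\G_n\beta_i\,\G_n\beta_j.
\]
This is a polynomial $p_r(\G_nf)$ in the finite vector $f=(\alpha_is,\beta_i)_i$. By uniform integrability, $\bar L_n$ is close in mean to $\min(\bar L_n,R)$ for large $R$. For large $r$ and then large $n$, the latter is close in mean to $\min(\exp p_r(\G_nf),R)$. Multiplying by a compactly supported Lipschitz cutoff that equals one on a large ball gives (G1). In particular, $\bar P_n$ is contiguous to $\bar Q^n$.

\emph{Proof of \eqref{eq:linear}.} Let $f\in L$ be bounded. In the absence of clipping, the function $t\mapsto\int f(x,z,y)\,\pi_t(dy)$ has a uniformly bounded second derivative. Its first derivative at $\psi(x)$ is $q(x,z)=E(fs\mid X=x,Z=z)$.

Given the data, couple $Y_{n,k}$ and $Y_k$ maximally, independently over $k$. They then differ with conditional probability $O(|d_k|)$. Hence $\G_n'f-\G_nf$ has conditional variance $O(n^{-1}\sum_k|d_k|)=o_p(1)$ and conditional mean
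\[
n^{-1/2}\sum_kq(X_k,Z_k)d_k+O(n^{-1/2}|d|^2).
\]
Since $b_q=\Gamma f$, Lemma~\ref{lem:rank} gives \eqref{eq:linear}. \qed

\subsection{Proofs for Section~\ref{sec:transfer}}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Independent auxiliary randomness does not change likelihood ratios or total variation norms. Part (a) therefore follows from mutual contiguity.

For (b), we first show that $S_n-\G_n\kappa$ is asymptotically independent of the empirical process under $Q^n$. The argument is the classical analytic continuation proof of the convolution theorem \citep[see][]{bickel1993}. Let $\chi$ be the characteristic function of $\mathcal L$. Fix $u\in\R^q$ and $g\in H_0$, and let $(S,G)$ be a subsequential limit of $(S_n,\G_ng)$ under $Q^n$. For real $t$,
\[
\log\frac{dQ_{n,tg}^n}{dQ^n}=t\,\G_ng-\tfrac12t^2\|g\|^2+o_p(1).
\]
Le Cam's third lemma and regularity give
\[
E\exp\big(iu^TS+tG-\tfrac12t^2\|g\|^2\big)=\chi(u)\exp\big(it\langle u^T\kappa,g\rangle\big).
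\]
Both sides are entire in $t$. Setting $t=i$ gives a value that does not depend on the subsequence, so
\[
E_{Q^n}\exp(iu^TS_n+i\G_ng)\to\chi(u)\exp\big(-\tfrac12\|g\|^2-\langle u^T\kappa,g\rangle\big).
\]
The left side is Lipschitz in $g$, uniformly in $n$, so this convergence extends to all $g\in H$. For $g=f-u^T\kappa$ with $f\in H$, it becomes
\[
E_{Q^n}\exp\big(iu^T(S_n-\G_n\kappa)+i\G_nf\big)\to\hat\nu(u)\,e^{-\|f\|^2/2},\qquad\hat\nu(u)=\chi(u)e^{\|u^T\kappa\|^2/2}.
\]
By L\'evy's continuity theorem, $\hat\nu$ is the characteristic function of a law $\nu$. This proves the asymptotic independence and the factorization of $\mathcal L$.

Now take $\ell$ from \eqref{eq:approx}. Up to an error of at most $\varepsilon+o(1)$, the expectation $E_{P_n}e^{iu^TS_n}$ equals
\[
E_{Q^n}\big(\ell(\G_ne^r)e^{iu^TS_n}\big)=\hat\nu(u)\,E_{Q^n}\big(\ell(\G_ne^r)e^{iu^T\G_n\kappa}\big)+o(1).
\]
By \eqref{eq:approx} again, the last expectation is within $\varepsilon+o(1)$ of $E_{P_n}e^{iu^T\G_n\kappa}$. By (G2), this converges to $\exp(-\frac12\|u^T(\kappa+\Gamma\kappa)\|^2)$. Since $\varepsilon$ is arbitrary, the limit law follows. The final claim holds because $\hat\nu$ does not vanish near the origin.
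\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:valid} and~\ref{cor:impossible}]
The statistics $\one_{E_n}$ and $r_n(\hat\tau_n-\tau(Q))$ are regular with gradient zero, so Corollary~\ref{cor:valid} follows from Theorem~\ref{thm:transfer}(b). For Corollary~\ref{cor:impossible}, Theorem~\ref{thm:transfer}(a) shows that $\hat\Sigma_n\xrightarrow{p}\Cov\kappa$ under $P_n$. The limiting covariance of $\G_n\kappa$ under $P_n$ is $\Cov(\kappa+\Gamma\kappa)$, and \eqref{eq:bias} gives the difference.
\end{proof}

\subsection{Proofs for Section~\ref{sec:km}}

Let $M_C(t)=\one\{C\le t\}-\Lambda_C(\min(C,t))$ and $\bar V(t)=E(V\mid T>t)$. For bounded real $A$, let $w_A(t)=E(A(Z)(V-\bar V(t))\mid T>t)$. We use the known representations \citep[cf.][Theorem~1]{overgaard2024}
\begin{equation}\label{eq:km}
\begin{split}
\psi(X)&=V-\int_0^{t_0}(V-\bar V(t))\frac{\one\{T>t\}}{S_C(t)}\,dM_C(t),\\
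h_A(X)&=\int_0^{t_0}w_A(t)\frac{\one\{T>t\}}{S_C(t)}\,dM_C(t).
\end{split}
\end{equation}
The second follows from the first. Indeed, the derivative of $\psi(x)$ with respect to $F$ is $\phi_F''(\delta_x-F,\cdot)$. So $h_A$ is the derivative of $\psi$ at $\varepsilon=0$ when the law of $(T,Z)$ is weighted by $1+\varepsilon(A(Z)-EA(Z))$. Under this change, $S_C$ stays fixed and $\bar V$ has derivative $w_A$.

Given $(T,Z)$, the process $M_C$ is a martingale with predictable variation $\Lambda_C(\min(C,t))$. Hence
\begin{equation}\label{eq:orth}
E(h_A(X)\mid Z)=0,\qquad-E\big(A(Z)\psi(X)h_A(X)\big)=Eh_A(X)^2=\int_0^{t_0}w_A^2\,\frac{S_T}{S_C}\,d\Lambda_C.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
For (b), the bounds \eqref{eq:ui} and the Cauchy-Schwarz inequality give
\[
P_n(E_n)\le P(|d|>R)+e^{R^2/(2\sigma_n^2)}Q_n^n(E_n)^{1/2}.
\]
Let $n\to\infty$ and then $R\to\infty$.

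For (a), evaluate \eqref{eq:km} and integrate by parts. An individual with an observed event before $t_0$ has $\psi\le0$. Any other individual has $\psi=y(\min(C,t_0))$, where
\[
y(t)=S_T(t_0)\Big(1+\int_0^t\frac{d\Lambda_T}{S_TS_C}\Big)
\]
is positive and strictly increasing. So $y^*=y(t_0)$ is an atom of $\psi(X)$. It is attained by the individuals still at risk at $t_0$, who almost surely share the same value $\delta_{x^*}$.

We claim that $\ddot\phi(x^*,X)$ is not almost surely zero. Mix the law of $C$, with weight $\varepsilon$, with its conditional law given $C>t_0$. On $[0,t_0]$ this replaces $S_C$ by $S_C+\varepsilon(1-S_C)$. Differentiating $\psi(x^*)=y(t_0)$ at $\varepsilon=0$ gives
\[
E\big(\ddot\phi(x^*,X)\mid C>t_0\big)=-S_T(t_0)\int_0^{t_0}\frac{1-S_C}{S_TS_C^2}\,d\Lambda_T<0,
\]
which proves the claim.

Choose a smooth compactly supported function $\chi$ with $\chi'(0)=1$, and put $f_\eta(y)=\eta\chi((y-y^*)/\eta)$. Consider the statistic
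\[
S_n=n^{-1/2}\sum_k\big(f_\eta(y_k)-E_{Q_n}f_\eta(Y)\big).
\]
On the i.i.d.\ sample it is centered with variance at most $\eta^2\|\chi\|_\infty^2$.

Use the same noise variables for both samples, and let $q_\eta=f_\eta'(\psi(X))$. Since $f_\eta''$ is bounded, $\sigma_n\to0$ and $|d|=O_p(1)$, the two values of $S_n$ differ by
\[
n^{-1/2}\sum_kf_\eta'(\psi(X_k))d_k+o_p(1)=\G_nb_{q_\eta}+o_p(1),
\]
by Lemma~\ref{lem:rank}. As $\eta\to0$, we have $q_\eta\to\one\{\psi(X)=y^*\}$ in mean square. Hence $b_{q_\eta}$ converges in mean square to the nonzero function $P(\psi(X)=y^*)\ddot\phi(x^*,\cdot)$. Consequently,
\[
Q_n^n(|S_n|>\sqrt\eta)\le\eta\|\chi\|_\infty^2,\qquad\lim_{\eta\to0}\liminf_{n\to\infty}P_n(|S_n|>\sqrt\eta)=1.
\]
This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Since $Y$ takes only two values, the functions
\[
f=g(Z)+A(Z)(Y-\mu(Z)),
\]
with $g$ and $A$ bounded and $Eg(Z)=0$, are dense in $H$. They satisfy $E(fs\mid X,Z)=A(Z)$. By \eqref{eq:orth} and $E(Y\mid X,Z)=\psi(X)$, they also satisfy $E(fh_A)=-Eh_A^2$.

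For ordinary pseudo-observations, $\Gamma f=h_A$. Thus
\[
\langle f,\Delta f\rangle=2E(fh_A)+Eh_A^2=-Eh_A^2=\Sigma-\tilde\Sigma.
\]
A self-adjoint operator vanishes exactly when its quadratic form does, so (a) follows from Theorem~\ref{thm:main}(c).

For (b), we first verify Assumption~\ref{ass:random} with $(X,\omega)$ in place of $X$. Let $F_{\mathcal I}$ be the average over $\mathcal I$. The coins are independent of the data and $|\mathcal I|=n/2+O_p(\sqrt n)$, so $\|F_{\mathcal I}-F\|=o_p(n^{-1/4})$. The average over $\mathcal I\cup\{k\}$ differs from $F_{\mathcal I}$ by $O_p(n^{-1})$, uniformly in $k$. By Taylor's formula and the boundedness of $\delta$, the half-sample pseudo-observation equals, uniformly in $k$,
\[
\phi(F_{\mathcal I})+\phi'_{F_{\mathcal I}}(\delta_{X_k}-F_{\mathcal I})+O_p(n^{-1})=\psi(X_k)+\phi_F''(\delta_{X_k}-F,F_{\mathcal I}-F)+o_p(n^{-1/2}).
\]
Furthermore,
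\[
F_{\mathcal I}-F=\frac2n\sum_j\omega_j(\delta_{X_j}-F)+\Big(1-\frac{2|\mathcal I|}n\Big)(F_{\mathcal I}-F).
\]
The last term is $o_p(n^{-1/2})$, and omitting $j=k$ from the sum costs $O(n^{-1})$. So Assumption~\ref{ass:random} holds with
\[
b\big((x,\omega),(x',\omega')\big)=2\omega'\ddot\phi(x,x').
\]
Now $\Gamma f=2\omega h_A(X)$. Since $\omega$ is independent of $(X,Z,Y)$, with $E(2\omega)=1$ and $E(2\omega)^2=2$,
\[
\langle f,\Delta f\rangle=2E(fh_A)+2Eh_A^2=0.
\]
Hence $\Delta=0$, and Theorem~\ref{thm:main}(c) completes the proof.
\end{proof}

\end{document}
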